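# How Far Normalization Can Take GRPO: Tight Lower Bounds for Pass-Rate Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Yin, Liang and Zhang (2026) interpret the normalization in GRPO as a step size adapted to curvature. When prompts interfere, they show that an importance-sampling variant, IS-GRPO, can improve the constant in the convergence bound of REINFORCE. We determine how large this gain can be in their log-linear model. Consider all rules that sample and rescale prompts through functions of the current pass rate, where both functions may be redesigned at every step with full knowledge of the instance. For initial error $\varepsilon$ and interference level $\delta$, we construct an instance on which every such rule either is likely to let the error exceed $2\varepsilon$ or has average squared gradient $\Omega(\delta\varepsilon^2/\sqrt T)$. If prompts are sampled in proportion to the $\gamma$-th power of their reward variance, the bound becomes $\Omega(\delta\varepsilon^{(3+\gamma)/2}/\sqrt T)$, whatever the normalization. All of these bounds are attained. In the worst case, therefore, normalization alone gains only a constant over REINFORCE, IS-GRPO gains a factor $\varepsilon^{1/4}$, and the best pass-rate rule gains a factor $\varepsilon^{1/2}$. The barrier is specific to the current pass rate: a rule that also uses changes in pass rates reaches order $T^{-2/3}$.

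## 1 Introduction

Many methods for reinforcement learning with verifiable rewards (RLVR) differ in how they treat the *pass rate* $p$ of a prompt, the probability that the current policy answers it correctly. REINFORCE ignores it. GRPO (Shao et al., 2024) divides the gradient by $\sqrt{p(1-p)}$. Dynamic sampling (Yu et al., 2025) and learnability curricula (Foster et al., 2025) use it to choose prompts. New weighting functions continue to appear (Heckel et al., 2026; Sun et al., 2026).

Ge et al. (2026) give a reason for such designs: the reward variance $p(1-p)$ bounds the curvature of the per-prompt objective. For orthogonal prompts they obtain $O(1/T)$ stationarity bounds. For interfering prompts they obtain $O(1/\sqrt T)$ bounds for REINFORCE and IS-GRPO, with different constants. Comparing two upper bounds does not show that one method is faster, and it leaves room for a much better function of $p$. We ask:

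> *How much can the best use of the pass rate gain over REINFORCE?*

We answer this up to absolute constants. The table gives the minimax average squared gradient after $T$ updates, among rules that keep the error under control. Here $\varepsilon$ bounds the initial error and $\delta$ bounds inner products between features of different prompts.

| Prompt selection | Normalization | Minimax rate | Attained by |
|---|---|---|---|
| uniform | any function of $p$ | $\delta\,\varepsilon^{3/2}\,T^{-1/2}$ | REINFORCE |
| $\propto\sqrt{p(1-p)}$ | any function of $p$ | $\delta\,\varepsilon^{7/4}\,T^{-1/2}$ | IS-GRPO |
| any function of $p$ | any function of $p$ | $\delta\,\varepsilon^{2}\,T^{-1/2}$ | variance sampling |
| unrestricted | unrestricted | $\varepsilon^{2}\,T^{-2/3}$ (for $\delta=1$) | Algorithm 2 |

Our contributions are as follows.

- **A lower bound for every pass-rate rule.** It allows biased updates, negative weights and adaptive step sizes. It holds even when the rule knows all features and the current parameter (Theorem 3.1).
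- **The exact value of importance sampling.** The bound is attained in all three parameters for every sampling exponent $\gamma\in[0,1]$ (Theorem 3.2). IS-GRPO is provably better than REINFORCE in the worst case, and it obtains half of the available exponent in $\varepsilon$.
- **The source of the barrier.** IS-GRPO already evaluates every pass rate at every step. Differences of these evaluations suffice for a polynomially better rate, with no dependence on the dimension or the number of prompts (Theorem 3.3).

**Related works.** Appendix A discusses prompt reweighting, lower bounds for stochastic gradient methods, and gradient balancing.

## 2 Preliminaries and Problem Settings

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2=v^\top Mv$, and $\sigma(y)=1/(1+e^{-y})$. The total variation of a function of one variable is $\mathrm{TV}(\cdot)$. The letters $c,C$ denote positive absolute constants that may change between lines. Expectation given the past at step $t$ is $\mathbb E_t$.

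### 2.1 Problem Setup

We use the model of Ge et al. (2026). There are $n$ prompts with $K$ outputs each, and $\pi_\theta(o_j\mid q_i)\propto\exp(x_{i,j}^\top\theta)$. Each prompt has one correct output, which we label $o_1$. The matrix $X_i$ has rows $x_{i,j}^\top$. We rescale so that $\|X_i\|\le1/\sqrt2$ for all $i$. Set

$$p_i=J_i(\theta)=\pi_\theta(o_1\mid q_i),\qquad V_i=p_i(1-p_i),\qquad y_i=\log\frac{p_i}{1-p_i}.$$

The objective is $J=\frac1n\sum_iJ_i$, the error is $\mathcal L=1-J$, and the mean reward variance is $\bar V=\frac1n\sum_iV_i\le\mathcal L$. Per-prompt gradients and pass rates are exact.

For $\varepsilon\in(0,1/40]$ and $\delta\in(0,1]$, let $\mathcal I(\varepsilon,\delta)$ consist of the instances, including an initial point $\theta_0$, such that

$$\mathcal L(\theta_0)\le\varepsilon,\qquad\|X_iX_j^\top\|\le\delta/2\ \ (i\ne j),\qquad n\ge\frac1{\varepsilon\delta^2}.$$

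At $\delta=1$ interference is unrestricted. The orthogonality assumption of Ge et al. is the second condition with $\delta=0$.

We measure a run by

$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2 .$$

Ge et al. state their bounds for the best iterate and derive them from time averages of this kind.

A run could make the gradient small by driving many pass rates to zero. To exclude this, call a rule **stable** on an instance if, with probability at least $1/2$, it satisfies $\mathcal L(\theta_t)\le2\varepsilon$ for all $t\le T$.

### 2.2 Pass-Rate Rules

A **single-prompt rule** is any randomized procedure of the form

$$\theta_{t+1}=\theta_t+w_t\nabla J_{i_t}(\theta_t),\qquad i_t\in[n],\quad w_t\in\mathbb R. \tag{1}$$

**Definition 2.1.** A **pass-rate rule of resolution $\Lambda$** chooses at each step two functions $\alpha_t:(0,1)\to[0,\infty)$ and $\beta_t:(0,1)\to\mathbb R$ with

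$$\int_0^1\alpha_t=1,\qquad\mathrm{TV}(\alpha_t)\le\Lambda,\qquad\mathrm{TV}\big(p\mapsto p(1-p)\beta_t(p)\big)\le\Lambda .$$

The choice may depend on the instance, the whole history and independent randomness. The rule then draws $i_t$ with probability proportional to $\alpha_t(p_i)$ and applies (1) with $w_t=\beta_t(p_{i_t})$. It has **sampling exponent $\gamma$** if $\alpha_t(p)\propto(p(1-p))^\gamma$ for all $t$.

With step size $\eta\le1$, the three algorithms of Ge et al. have resolution $3$:

- REINFORCE has $\gamma=0$ and $\beta=\eta$.
- GRPO has $\gamma=0$ and $\beta=\eta/\sqrt{p(1-p)}$.
- IS-GRPO has $\gamma=1/2$ and $\beta=\eta/(2\sqrt{p(1-p)})$.

The definition also covers difficulty windows, curricula and step-size schedules. Some finite $\Lambda$ is needed, because otherwise a function of $p$ could single out individual prompts. Our lower bound does not weaken as $\Lambda$ grows.

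## 3 Theoretical Results

### 3.1 Local Smoothness in Matrix Form

Our upper bounds use a stronger form of the curvature–variance link of Ge et al. At a given $\theta$, define for $j\ge2$

$$d_{ij}=x_{i,1}-x_{i,j},\qquad\tilde\pi_{ij}=\frac{\pi_\theta(o_j\mid q_i)}{1-p_i},\qquad M_i=\sum_{j\ge2}\tilde\pi_{ij}d_{ij}d_{ij}^\top,\qquad M=\frac{\sum_iV_iM_i}{n\bar V}.$$

**Lemma 3.1.** We have $\nabla J_i=V_i\nabla y_i$ and $\nabla y_i=\sum_j\tilde\pi_{ij}d_{ij}$. The map $\nabla y_i$ is $1$-Lipschitz with norm at most $1$, and $\operatorname{tr}M_i\le1$. For $\|\Delta\|\le1/5$,

$$\|\nabla y_i(\theta+\Delta)-\nabla y_i(\theta)\|\le2\|\Delta\|_{M_i},\qquad\|\nabla J(\theta+\Delta)-\nabla J(\theta)\|\le2\bar V\|\Delta\|_M, \tag{2}$$

$$J(\theta+\Delta)\ge J(\theta)+\langle\nabla J(\theta),\Delta\rangle-\bar V\|\Delta\|_M^2. \tag{3}$$

The proof is in Appendix B. Since $\operatorname{tr}M\le1$, the variance bounds the curvature summed over all directions.

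### 3.2 Lower Bound for Pass-Rate Rules

**Theorem 3.1 (Lower bound).** There are absolute constants $c,T_0>0$ with the following property. Let $\gamma\in[0,1]$, $\Lambda\ge3$ and $T\ge T_0\varepsilon^{\gamma-1}$. There is an instance in $\mathcal I(\varepsilon,\delta)$, with $K=2$ and $n=\mathrm{poly}(T,\Lambda,1/\varepsilon,1/\delta)$, on which

$$\mathcal G_T\ \ge\ c\,\frac{\delta\,\varepsilon^{(3+\gamma)/2}}{\sqrt T}$$

for every stable pass-rate rule of resolution $\Lambda$ and sampling exponent $\gamma$. For $\gamma=1$, the bound $c\,\delta\varepsilon^2/\sqrt T$ holds for every stable pass-rate rule of resolution $\Lambda$, however it samples.

The proof is in Appendix C. In the instance, each hard prompt advances one slow coordinate and also pushes a vector $a\in\mathbb R^3$ in a direction of its own. The gradient stays large until the slow coordinate has moved, and it also grows with $\|a\|$. A fast rule must therefore take long steps whose pushes cancel.

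Prompts have widely varying difficulties, so the pass rate can bias the push direction by only $O(\|a\|)$. A logarithmic potential, which is strictly subharmonic in three dimensions, shows that this bias is too weak. The sum of $\|a_t\|^2$ is at least proportional to the total step length, under every adaptive choice of $\alpha_t$ and $\beta_t$.

**Remark 3.1.** The feature differences in the instance are linearly independent, so all prompts can be solved together. Pairwise gradient cosines are $O(\delta)$ at every $\theta$. Small cosines therefore do not preserve the $1/T$ rate of the orthogonal case. For fixed $\varepsilon$, that rate requires $\delta=O(T^{-1/2})$.

### 3.3 Matching Convergence Rates

> **Algorithm 1: Variance-power sampling.** Set $\nu=\varepsilon^{1-\gamma}$ and $\kappa=\frac1{10\delta}\sqrt{\nu/T}$. At each step:
>
> 1. Draw $i$ with probability $P_i=V_i^\gamma/\sum_jV_j^\gamma$.
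> 2. Set $\theta_{t+1}=\theta_t+\dfrac{\kappa}{\mathcal L(\theta_t)+\varepsilon}\cdot\dfrac{\nabla J_i(\theta_t)}{nP_i}$.

Up to a step size shared by all prompts, this is REINFORCE at $\gamma=0$ and IS-GRPO at $\gamma=1/2$. At $\gamma=1$ it samples by the variance and normalizes by the variance.

**Theorem 3.2 (Matching upper bound).** Let $\gamma\in[0,1]$ and $T\ge\delta^{-2}\varepsilon^{\gamma-1}$. On every instance in $\mathcal I(\varepsilon,\delta)$, Algorithm 1 is a stable pass-rate rule of resolution $3$, and

$$\mathcal G_T\ \le\ 50\,\frac{\delta\,\varepsilon^{(3+\gamma)/2}}{\sqrt T}.$$

The proof is in Appendix D. Together, Theorems 3.1 and 3.2 give the first three rows of the table.

**Remark 3.2.** In the hard instance, a fraction $\Theta(\varepsilon)$ of the prompts has constant variance and most of the rest have variance $\Theta(\varepsilon)$. On this profile, the bounds of Ge et al. for REINFORCE and IS-GRPO both have order $\varepsilon^{3/2}/\sqrt T$ after tuning the step size. Theorem 3.1 shows that this order is optimal under uniform sampling. For IS-GRPO it improves by the factor $\varepsilon^{1/4}$ and no further, because IS-GRPO gives the hard prompts only an $O(\sqrt\varepsilon)$ share of its updates.

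### 3.4 Removing the Pass-Rate Restriction

Theorem 3.1 is not a consequence of the one-prompt update or of the pass-rate oracle. After a very small step on one prompt, the changes in the other pass rates reveal inner products between gradients. Algorithm 2 uses these to make the steps in a block cancel each other's noise. It chooses prompts and weights from pass rates alone.

> **Algorithm 2: Balanced reweighting.** Set $m=\lceil T^{1/3}\rceil$ and $h=1/400$. Repeat the following block. Gradients are always evaluated at the current point.
>
> 1. Draw $i_1,\dots,i_m$ independently from $P_i=V_i/(n\bar V)$.
> 2. For $k=1,\dots,m$, move by $hm^{-4}\nabla y_{i_k}$. Let $\Gamma_{j,k}$ be the resulting change in $y_j$, divided by $hm^{-4}$.
> 3. For $k=1,\dots,m$, set $\omega_k=1-\sum_{l<k}\big(\omega_l\Gamma_{i_l,k}-\sum_jP_j\Gamma_{j,k}\big)$.
> 4. If $\sum_k\omega_k^2\le16m$, move by $(h/m)\,\omega_k\nabla y_{i_k}$ for $k=1,\dots,m$. Otherwise take $m$ zero steps.

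Since $\nabla y_i=\nabla J_i/V_i$, each move has the form (1). All $2m$ moves count toward $T$.

**Theorem 3.3 (General single-prompt rules).**

(a) On every instance with $\mathcal L(\theta_0)\le\varepsilon$, Algorithm 2 is stable and satisfies $\mathcal G_T\le C\varepsilon^2T^{-2/3}$.

(b) For $T\ge T_0$, there is an instance in $\mathcal I(\varepsilon,\delta)$ on which every stable single-prompt rule has $\mathcal G_T\ge c\,\delta\varepsilon^2T^{-2/3}$.

Part (a) is proved in Appendix E and part (b) in Appendix C.4. Part (a) also bounds the best iterate. The next result, proved in Appendix F, shows that the algorithms of Ge et al. are polynomially slower in that criterion too. It needs no stability assumption.

**Proposition 3.4.** For every $T$ and every constant step size $\eta\in(0,1]$, there is an instance on which REINFORCE, GRPO and IS-GRPO all satisfy $\min_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\ge c/\sqrt T$.

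## 4 Conclusion

Under interference, the worst-case benefit of the current pass rate comes from prompt selection. With uniform sampling, no normalization improves on REINFORCE by more than a constant. Sampling by the standard deviation gains $\varepsilon^{1/4}$, and sampling by the variance gains the optimal $\varepsilon^{1/2}$. A better exponent in $T$ requires treating prompts with similar pass rates differently.

**Limitation.** The results are worst-case statements for log-linear policies with exact gradients and one prompt per update. The main hard instance has more prompts than updates. Apart from Proposition 3.4, the lower bounds concern the time average, and they do not cover momentum or preconditioning. Algorithm 2 needs very precise pass rates and may use negative weights, so we do not propose it for practice. The dependence on $\delta$ in Theorem 3.3 is not matched.

## A Related Work

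**Prompt reweighting.** The model, the curvature–variance link and IS-GRPO are due to Ge et al. (2026). Davis and Recht (2025) identify the objectives that pass-rate weightings optimize. Heckel et al. (2026) find optimal weightings for the dynamics of a single prompt under a budget. Sun et al. (2026) adapt the weighting to the current distribution of pass rates. Barakat et al. (2026) show that reweighting can lower accuracy under interference, and He et al. (2026) show that sampled updates can lose solvable prompts. We know of no earlier lower bound that covers all sampling and weighting functions together.

Sampling by $p(1-p)$ was used by Foster et al. (2025), and it is the importance sampling of Zhao and Zhang (2015) applied to the bound $\|\nabla J_i\|\le V_i$. Our contribution for that sampler is its minimax optimality.

**Lower bounds.** Arjevani et al. (2023) prove black-box lower bounds for nonconvex stochastic optimization, and Paczolay et al. (2026) transfer them to black-box policy optimization. These do not yield Theorem 3.1, since Theorem 3.3(a) beats $T^{-1/2}$ with the same oracle.

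Drori and Shamir (2020) study SGD with unbiased noise. They prove a $T^{-1/2}$ bound for adaptive step sizes on functions tailored to those steps, and for restricted schedules on quadratics. For adaptive steps with a Lipschitz Hessian, their bound is $T^{-2/3}$. We borrow from this line of work the combination of a slow direction with noisy directions. Their bounds cover the best iterate. Theorem 3.1 concerns the average, but it uses one analytic objective against all rules, including biased rules that know the objective.

**Gradient balancing.** GraB (Lu et al., 2022) reorders examples using gradient vectors over repeated passes through the data. Cha et al. (2023) prove lower bounds for arbitrary orderings, and Carrell et al. (2025) improve the dependence on dimension. The weights in Algorithm 2 are a linear analogue of the self-balancing walk of Alweiss et al. (2021). Lemma E.1 is the standard covariance argument for least-mean-squares recursions, as in Bach and Moulines (2013). Lemma 3.1 lets us apply these ideas from pass rates alone, with no dependence on $n$ or the dimension.

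## B Proof of Lemma 3.1

We have $\|d_{ij}\|\le\sqrt2\|X_i\|\le1$ and $y_i=-\log\sum_{j\ge2}e^{-\langle d_{ij},\theta\rangle}$. Differentiating gives

$$\nabla y_i=\sum_j\tilde\pi_{ij}d_{ij},\qquad0\preceq-\nabla^2y_i=M_i-\nabla y_i\nabla y_i^\top\preceq M_i.$$

With $J_i=\sigma(y_i)$, this proves the first claims. It also gives

$$-V_iM_i\preceq\nabla^2J_i=V_i\big[(1-2p_i)\nabla y_i\nabla y_i^\top+\nabla^2y_i\big]\preceq V_iM_i.$$

A displacement of length $r$ multiplies $\tilde\pi_{ij}$ by at most $e^{2r}$. It multiplies $V_i$ by at most $e^r$, because $|(\log\sigma')'|\le1$. Since $e^{3/5}<2$, throughout the ball of radius $1/5$ we have

$$-2M_i\preceq\nabla^2y_i\preceq0,\qquad-2\bar VM\preceq\nabla^2J\preceq2\bar VM,$$

where $M_i$, $M$ and $\bar V$ are evaluated at the center. Taylor's theorem gives (3).

If $-A\preceq H\preceq A$, then $|v^\top H\Delta|\le\|v\|_A\|\Delta\|_A$. Apply this along the segment from $\theta$ to $\theta+\Delta$ and use $\|M_i\|,\|M\|\le1$ to obtain (2). ∎

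## C Analysis of the Lower Bounds

Throughout, $T$ exceeds a large absolute constant and $\zeta=(\Lambda T)^{-2}$. The parameter $\lambda\in[1/T,1/4]$ is chosen later.

### C.1 The Instance

Let $\Psi(x)=\int\sigma(x+b)\sigma'(b)\,db$. The derivative $\Psi'$ is positive and even. For $x>0$,

$$\Psi''(x)=\int_0^\infty\sigma''(y)\big[\sigma'(y-x)-\sigma'(y+x)\big]dy<0 .$$

Fix an absolute constant $z_0\ge2$ with $\Psi(z_0)\ge0.99$.

Let $ds$ be the uniform probability measure on the unit sphere in $\mathbb R^3$. Under $ds$, the inner product with any unit vector is uniform on $[-1,1]$. Partition the sphere into $\mathrm{poly}(1/\zeta)$ cells of equal area and diameter at most $\zeta$, and let $\mathcal S$ contain one point from each cell.

Put $N=\lceil(T+1)/(\zeta\delta^2)\rceil$. There is one *hard* prompt $i=(s,j)$ for each $s\in\mathcal S$ and $j\in[N]$. Add *easy* prompts so that the hard ones form a fraction

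$$f=1/\lfloor1/(20\varepsilon)\rfloor\in[20\varepsilon,40\varepsilon],\qquad f\le1/2.$$

Prompt $i$ has a correct output with feature $x_i/2$ and a wrong output with feature $-x_i/2$. With $\rho^2=\delta/2$ and $\mathbf e_i$ the standard basis of $\mathbb R^n$, set

$$x_i=(\rho s,\ \rho\sqrt\lambda,\ \tfrac12\mathbf e_i)\ \text{ for hard }i=(s,j),\qquad x_i=(0,\ 0,\ \tfrac12\mathbf e_i)\ \text{ for easy }i.$$

Then $\|X_i\|=\|x_i\|/\sqrt2\le1/\sqrt2$ and $\|X_iX_{i'}^\top\|=|\langle x_i,x_{i'}\rangle|/2\le\delta/2$ for $i\ne i'$. Also $n\ge N/f\ge1/(\varepsilon\delta^2)$.

Write $\theta=(a/\rho,\ z/(\rho\sqrt\lambda),\ 2b)$ with $a\in\mathbb R^3$, $z\in\mathbb R$ and $b\in\mathbb R^n$. The logits are

$$y_i=z+\langle s,a\rangle+b_i\ \text{ (hard)},\qquad y_i=b_i\ \text{ (easy)}.$$

Initially $a=0$, $z=z_0$, $\sigma(b_{(s,j)})=(j-\frac12)/N$, and $\sigma(b_i)=1-\varepsilon/2$ for easy $i$.

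Let $I_t$ indicate that $i_t$ is hard. In that case let $s_t$ be its direction and put $u_t=\rho^2w_tV_{i_t}$. Otherwise put $u_t=0$ and let $s_t$ be any unit vector. The update (1) gives

$$a_{t+1}=a_t+u_ts_t,\qquad z_{t+1}=z_t+\lambda u_t, \tag{4}$$

and changes no offset other than $b_{i_t}$.

### C.2 Auxiliary Lemmas

Write $\operatorname{avg}$ for the average over hard prompts.

**Lemma C.1.** Suppose $\mathrm{TV}(\phi(s,\cdot))\le K_1$ for all $s$, and $F(s)=\int\phi(s,b)\sigma'(b)\,db$ is $K_2$-Lipschitz. At every time $t\le T$ of every run,

$$\Big|\operatorname{avg}\phi(s,b_i)-\int F\,ds\Big|\le\zeta(K_1+K_2).$$

*Proof.* At most $T$ offsets have changed. For each $s$, the empirical distribution function of the numbers $\sigma(b_{(s,j)})$ is therefore within $(T+1)/N\le\zeta$ of the uniform one in supremum norm. Koksma's inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 5.1) bounds the difference between an empirical mean and the integral by this distance times the total variation of the integrand. So the average over $j$ is within $\zeta K_1$ of $F(s)$. Averaging over $\mathcal S$ adds an error of at most $\zeta K_2$. ∎

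The hard prompts thus have initial error at most $0.01+\zeta\le1/80$. Hence $\mathcal L(\theta_0)\le f/80+\varepsilon/2\le\varepsilon$, and the instance lies in $\mathcal I(\varepsilon,\delta)$.

Define the compact region $\mathcal R=\{(a,z):|z-z_0|\le1,\ \|a\|\le2z\}$.

**Lemma C.2.** The following hold at every time $t\le T$.

(a) If $\|a\|>2z$, then $\mathcal L>2\varepsilon$.

(b) If $(a,z)\in\mathcal R$, then $\|\nabla J\|^2\ge c\,\delta\varepsilon^2(\|a\|^2+\lambda)$.

*Proof.* Let $\hat a=a/\|a\|$, or any unit vector if $a=0$.

(a) Let $\chi(s)=\min\{1,\,10(-\langle s,\hat a\rangle-\frac12)_+\}$, so that $\int\chi\,ds=0.225$. Where $\chi(s)>0$ we have $y_i\le b_i$. By Lemma C.1,

$$\operatorname{avg}(1-p_i)\ge\operatorname{avg}\chi(s)(1-\sigma(b_i))\ge0.1125-6\zeta>0.1 .$$

Hence $\mathcal L>f/10\ge2\varepsilon$.

(b) The first four coordinates of $\nabla J$ equal $f\rho\operatorname{avg}[\sigma'(y_i)(s,\sqrt\lambda)]$. On $\mathcal R$, Lemma C.1 gives $\operatorname{avg}\sigma'(y_i)\ge c$ and

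$$\operatorname{avg}\sigma'(y_i)\langle s,-\hat a\rangle\ge\frac12\int_0^1r\big[\Psi'(z-r\|a\|)-\Psi'(z+r\|a\|)\big]dr-C\zeta .$$

The first term on the right is positive for $a\ne0$, because $\Psi'$ is even and strictly decreasing on $(0,\infty)$. Its ratio to $\|a\|$ extends continuously to $-\Psi''(z)/3>0$ at $a=0$. By compactness, this term is at least $c\|a\|$. Therefore

$$\|\nabla J\|^2\ge f^2\rho^2\big[(c\|a\|-C\zeta)_+^2+c\lambda\big].$$

The claim follows since $\zeta^2\le\lambda/T$. ∎

Let $\tau$ be the first time at which $(a_t,z_t)\notin\mathcal R$, capped at $T$. Put $\bar u=8(z_0+1)$, and let $\tilde u_t$ be $u_t$ clipped to $[-\bar u,\bar u]$. If $t<\tau$ and $|u_t|>\bar u$, then (4) and $\lambda\le1/4$ give

$$\|a_{t+1}\|\ge|u_t|-2(z_0+1)>\tfrac12|u_t|+2(z_0+1)\ge2z_{t+1}. \tag{5}$$

So among the steps $t<\tau$, clipping can affect only the last. Define

$$A=\mathbb E\sum_{t<\tau}|\tilde u_t|,\qquad B=\mathbb E\sum_{t<\tau}I_t\|a_t\|^2 .$$

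**Lemma C.3.** Consider a stable single-prompt rule and a number $\nu>0$ with $\mathbb E_tI_t\le160\nu$ for all $t$. Then:

(i) $\mathcal G_T\ge c\,\delta\varepsilon^2B/(\nu T)$.

(ii) $\mathbb E\sum_{t<\tau}\tilde u_t^2\le4B+\bar u^2$.

(iii) Either $\mathcal G_T\ge c\,\delta\varepsilon^2\lambda$ or $A\ge1/(4\lambda)$.

*Proof.* (i) We have $B\le160\nu\,\mathbb E\sum_{t<\tau}\|a_t\|^2$. Apply Lemma C.2(b).

(ii) If $t<t'<\tau$ are consecutive hard steps, then $a_{t'}=a_{t+1}$, so $\tilde u_t^2\le2\|a_t\|^2+2\|a_{t'}\|^2$. The last hard step before $\tau$ contributes at most $\bar u^2$.

(iii) If $\mathbb P(\tau=T)\ge1/4$, Lemma C.2(b) gives the first alternative. Otherwise, with probability at least $1/4$, we have $\tau<T$ and the error never exceeds $2\varepsilon$. On this event, Lemma C.2(a) and (5) show that no step before $\tau$ is clipped and that $|z_\tau-z_0|>1$. By (4), $\sum_{t<\tau}|\tilde u_t|>1/\lambda$ on this event. ∎

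The next two lemmas show that a pass-rate rule cannot cancel its pushes. Let

$$Q(a)=\|a\|^2+\lambda^2,\qquad\psi(a)=\log Q(a).$$

**Lemma C.4.** For $a\in\mathbb R^3$ and $u\in\mathbb R$, the function $D(s)=\psi(a+us)-\psi(a)$ satisfies

$$\int D\,ds\ge\frac{u^2}{6(Q(a)+u^2)},\qquad\|a\|\int|D|\,ds\le4|u| .$$

*Proof.* The Laplacian of $\psi$ at $x$ is $6/Q(x)-4\|x\|^2/Q(x)^2\ge2/Q(x)$. On the ball of radius $|u|$ about $a$, we have $Q(x)\le2(Q(a)+u^2)$. Hence

$$x\mapsto\psi(x)-\frac{\|x-a\|^2}{6(Q(a)+u^2)}$$

is subharmonic on that ball, and the mean value inequality gives the first claim.

For $a\ne0$ we have $D\le2\log(1+|u|/\|a\|)\le2|u|/\|a\|$. Since $\int D\,ds\ge0$, it follows that $\int|D|\,ds\le2\int D_+\,ds\le4|u|/\|a\|$. ∎

**Lemma C.5.** There is an absolute constant $C_1$ such that, for every pass-rate rule of resolution $\Lambda$, on the event $t<\tau$,

$$\mathbb E_t\big[\psi(a_t+\tilde u_ts_t)-\psi(a_t)\big]\ge\mathbb E_t\Big[\frac{\tilde u_t^2}{6(Q(a_t)+\tilde u_t^2)}-C_1|\tilde u_t|\Big]-\frac CT .$$

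*Proof.* Condition also on $\alpha_t$ and $\beta_t$, and drop the index $t$. Define

$$\Phi(u,s)=\psi(a+us)-\psi(a)-\frac{u^2}{6(Q(a)+u^2)}+C_1|u| .$$

Since $\Phi(0,s)=0$, it suffices to bound the mean of $\Phi$ given that a hard prompt is drawn. The clipped step is then a function of the logit alone, namely $\tilde u(y)=\operatorname{clip}\big(\rho^2\sigma'(y)\beta(\sigma(y))\big)$, and $\mathrm{TV}(\tilde u)\le\Lambda$. The conditional mean is

$$\frac{\operatorname{avg}\ \alpha(\sigma(y_i))\,\Phi(\tilde u(y_i),s)}{\operatorname{avg}\ \alpha(\sigma(y_i))}. \tag{6}$$

*The integral approximating the numerator.* In the notation of Lemma C.1, the change of variable $y=z+\langle s,a\rangle+b$ gives

$$F(s)=\int\alpha(\sigma(y))\,\Phi(\tilde u(y),s)\,\sigma'(y-z-\langle s,a\rangle)\,dy .$$

Fix $y$ and write $u=\tilde u(y)$. Let $\varrho(s)$ be the probability density with respect to $ds$ that is proportional to $\sigma'(y-z-\langle s,a\rangle)$. Since $\log\sigma'$ is $1$-Lipschitz, on $\mathcal R$ we have $|\varrho(s)-1|\le e^{2\|a\|}-1\le C_0\|a\|$ for an absolute constant $C_0$. By Lemma C.4,

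$$\int D\varrho\,ds\ge\int D\,ds-C_0\|a\|\int|D|\,ds\ge\frac{u^2}{6(Q(a)+u^2)}-4C_0|u| .$$

With $C_1=4C_0$, this says $\int\Phi(u,s)\varrho(s)\,ds\ge0$ for every $y$. By Fubini's theorem, $\int F\,ds\ge0$.

*The approximation error.* We have $\|\nabla\psi\|\le1/\lambda$. For $|u|\le\bar u$, the function $\Phi$ is therefore bounded by $C/\lambda$ and is $C/\lambda$-Lipschitz in both arguments. Also $\sup\alpha\le1+\Lambda$. So $y\mapsto\alpha(\sigma(y))\Phi(\tilde u(y),s)$ has total variation at most $C\Lambda^2/\lambda$.

For $|x|\le3(z_0+1)$ we have $|\sigma''(y-x)|\le\sigma'(y-x)$ and $c\,\sigma'(y)\le\sigma'(y-x)\le C\sigma'(y)$. Together with $\int\alpha(\sigma(y))\sigma'(y)\,dy=1$, this shows that $F$ is $C/\lambda$-Lipschitz.

By Lemma C.1, the numerator of (6) is at least $-C\zeta\Lambda^2/\lambda\ge-C/T$. The same estimates with $\Phi$ replaced by $1$ show that the denominator is at least $c-\zeta(\Lambda+C)\ge c/2$. ∎

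### C.3 Proof of Theorem 3.1

Set $\nu=\varepsilon^{1-\gamma}$ and $\lambda=(\nu T)^{-1/2}$. Then $1/T\le\lambda\le T_0^{-1/2}$.

We first check that $\mathbb E_tI_t\le160\nu$. For $\gamma=1$ this holds for any sampler. For sampling exponent $\gamma<1$, at least $n/4$ easy prompts have never been updated, and each has $V_i\ge\varepsilon/4$. Hard prompts have $V_i\le1/4$. Hence $\mathbb E_tI_t\le4f\varepsilon^{-\gamma}\le160\nu$.

The bound to be proved is $\mathcal G_T\ge c\,\delta\varepsilon^2\lambda$. By Lemma C.3(iii), we may assume $A\ge1/(4\lambda)$.

Sum Lemma C.5 over $t<\tau$ and take expectations. Only the last step can be clipped, so the increments of $\psi$ telescope to at most $\log(C/\lambda^2)$. Therefore

$$H:=\mathbb E\sum_{t<\tau}\frac{\tilde u_t^2}{Q(a_t)+\tilde u_t^2}\le6C_1A+6\log(C/\lambda^2)+C\le CA .$$

We have $\mathbb E\sum_{t<\tau}I_t\lambda^2\le160\nu T\lambda^2=160$. By the Cauchy–Schwarz inequality and Lemma C.3(ii),

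$$A^2\le H\cdot\mathbb E\sum_{t<\tau}I_t\big(Q(a_t)+\tilde u_t^2\big)\le CA\,(5B+160+\bar u^2).$$

Thus $B\ge cA-C$, which is at least $c/\lambda$ once $T_0$ is large. Lemma C.3(i) now gives

$$\mathcal G_T\ge\frac{c\,\delta\varepsilon^2}{\nu T\lambda}=c\,\delta\varepsilon^2\lambda=c\,\frac{\delta\varepsilon^{(3+\gamma)/2}}{\sqrt T}.\qquad∎$$

### C.4 Proof of Theorem 3.3(b)

Build the instance with $\Lambda=3$ and $\lambda=T^{-2/3}$. Lemma C.3 applies to every stable single-prompt rule with $\nu=1$. By part (iii), we may assume $A\ge T^{2/3}/4$. By Cauchy–Schwarz and part (ii), $A^2\le T(4B+\bar u^2)$. Hence $B\ge cT^{1/3}$, and part (i) finishes the proof. ∎

## D Proof of Theorem 3.2

Let $W_t=\mathcal L(\theta_t)+\varepsilon$ and $\bar V_r=\frac1n\sum_iV_i^r$. The step is $\ell\nabla y_i$, where $\ell=\kappa\bar V_\gamma V_i^{1-\gamma}/W_t$.

By Jensen's inequality, $\bar V_\gamma\le\bar V^\gamma\le W_t^\gamma$. Also $\bar V_{2-\gamma}\le\bar V\le W_t$ and $W_t^{\gamma-1}\le1/\nu$. Hence

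$$0\le\ell\le\frac{\kappa\bar V_\gamma}{W_t}\le\frac\kappa\nu\le\frac1{10},\qquad\mathbb E_t\ell^2=\frac{\kappa^2\bar V_\gamma\bar V_{2-\gamma}}{W_t^2}\le\frac{\kappa^2}\nu .$$

As a function of $p$, the length $\ell$ is unimodal, so its total variation is at most $1/5$. The sampling function is unimodal with maximum $1/\int_0^1(4p(1-p))^\gamma dp\le3/2$. The rule therefore has resolution $3$.

For $j\ne i$ we have $|\langle d_{ik},d_{jl}\rangle|\le2\|X_iX_j^\top\|\le\delta$, so $\|\nabla y_i\|_{M_j}\le\delta$. It follows that

$$\bar V\|\nabla y_i\|_M^2\le\delta^2\bar V+1/n\le\delta^2W_t.$$

Put $Z=\ell\langle\nabla J,\nabla y_i\rangle$ and $R=\ell^2\delta^2W_t\le W_t$. By (3), $0<W_{t+1}\le W_t-Z+R$. Squaring gives

$$W_{t+1}^2\le W_t^2-2W_tZ+2Z^2+4W_tR .$$

We have $\mathbb E_tZ=\kappa\|\nabla J\|^2/W_t$, $\ \mathbb E_tZ^2\le\kappa\|\nabla J\|^2/10$ and $\mathbb E_tR\le W_t/(100T)$. Therefore

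$$\mathbb E_tW_{t+1}^2\le\Big(1+\frac1{25T}\Big)W_t^2-\kappa\|\nabla J(\theta_t)\|^2 .$$

Divide by $(1+\frac1{25T})^{t+1}$ and sum over $t$. This yields $\kappa T\mathcal G_T\le e^{1/25}W_0^2\le5\varepsilon^2$, which is the stated bound.

The process $W_t^2(1+\frac1{25T})^{-t}$ is a nonnegative supermartingale. By the maximal inequality, $\mathbb P(\max_{t\le T}W_t>3\varepsilon)\le\frac49e^{1/25}<\frac12$. Hence the rule is stable. ∎

## E Analysis of Balanced Reweighting

Condition on the starting point $\theta$ of a block. The quantities $\bar V$, $\mathcal L$, $M_i$ and $M$ are evaluated there. The vectors $\xi_k=\nabla y_{i_k}(\theta)$ are independent, have norm at most $1$, and have mean $g=\nabla J(\theta)/\bar V$. Define $e_0=0$ and

$$\omega_k^\circ=1-\langle\xi_k,e_{k-1}\rangle,\qquad e_k=e_{k-1}+\omega_k^\circ\xi_k-g=(I-\xi_k\xi_k^\top)e_{k-1}+\xi_k-g .$$

Since $I-\xi_k\xi_k^\top$ has norm at most $1$, we have $\|e_k\|\le2k$.

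### E.1 Auxiliary Lemmas

**Lemma E.1.** For all $k$, $\mathbb Ee_k=0$ and $\mathbb Ee_ke_k^\top\preceq I$.

*Proof.* We use induction and the independence of $\xi_k$ and $e_{k-1}$. The mean is zero by the recursion. For a vector $v$, let $Z=\langle v,\xi_k\rangle$. Then $\langle v,e_k\rangle=\langle v-Z\xi_k,e_{k-1}\rangle+(Z-\mathbb EZ)$. The two terms are uncorrelated because $\mathbb Ee_{k-1}=0$. Hence

$$\mathbb E\langle v,e_k\rangle^2\le\mathbb E\|v-Z\xi_k\|^2+\operatorname{Var}Z\le\|v\|^2-\mathbb EZ^2+\operatorname{Var}Z\le\|v\|^2.\qquad∎$$

**Lemma E.2.** Let $\hat e_k=\sum_{l\le k}(\omega_l\xi_l-g)$. Then $\|\hat e_k-e_k\|\le1$ for $k\le m$. The event $\mathcal A=\{\sum_k\omega_k^2\le16m\}$ has probability at least $1/2$.

*Proof.* The moves in step 2 stay within distance $hm^{-3}$ of $\theta$. By Lemma 3.1, $|\Gamma_{j,k}-\langle\nabla y_j(\theta),\xi_k\rangle|\le2hm^{-3}$. Thus

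$$\omega_k=1-\langle\xi_k,\hat e_{k-1}\rangle+\varsigma_k,\qquad|\varsigma_k|\le2hm^{-3}\sum_{l<k}(|\omega_l|+1),$$

$$\hat e_k-e_k=(I-\xi_k\xi_k^\top)(\hat e_{k-1}-e_{k-1})+\varsigma_k\xi_k .$$

Suppose $|\varsigma_l|\le1/m$ for all $l<k$. For these $l$, both $\|\hat e_l-e_l\|$ and $|\omega_l-\omega_l^\circ|$ are at most $l/m$, so $|\omega_l|\le2l$. This gives $|\varsigma_k|\le2h/m\le1/m$, and the bounds hold for all indices by induction.

By Lemma E.1, $\mathbb E(\omega_k^\circ)^2\le2$. Hence $\mathbb E\omega_k^2\le(\sqrt2+1)^2<8$, and Markov's inequality gives the last claim. ∎

### E.2 Proof of Theorem 3.3(a)

**Displacement within a block.** Let $\eta=h/m$. Let $\Delta_k$ be the displacement from $\theta$ after $k$ moves of step 4, so $\|\Delta_0\|\le hm^{-3}$. On $\mathcal A$ we have $\eta\sum_k|\omega_k|\le4h$, and hence $\|\Delta_k\|\le5h$. On this event write $\Delta_k=k\eta g+\eta e_k+r_k$, where

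$$r_k=\Delta_0+\eta(\hat e_k-e_k)+\eta\sum_{l\le k}\omega_l\big(\nabla y_{i_l}(\theta+\Delta_{l-1})-\xi_l\big).$$

Put $r^*=\max_{0\le k\le m}\|r_k\|$ and $S^2=\frac1m\sum_l\|e_{l-1}\|_{M_{i_l}}^2$. By (2), Lemma E.2 and Cauchy–Schwarz,

$$r^*\le2\eta+8h\big(h\|g\|+r^*+\eta S\big).$$

Since $h=1/400$, this implies

$$r^*\le\tfrac15h\|g\|+\eta(3+S),\qquad\|\Delta_k\|_M\le\tfrac65h\|g\|+\eta\big(3+S+\|e_k\|_M\big). \tag{7}$$

The index $i_l$ is independent of $e_{l-1}$, and $M_i$ and $M$ have trace at most $1$. Lemma E.1 therefore gives $\mathbb ES^2\le1$ and $\mathbb E\|e_k\|_M^2\le1$.

Outside step 4 on $\mathcal A$, every iterate of the block is within $hm^{-3}$ of $\theta$. Combining this with (2) and (7), each iterate $\theta'$ of the block satisfies

$$\mathbb E\|\nabla J(\theta')\|^2\le C\big(\|\nabla J(\theta)\|^2+\mathcal L^2/m^2\big). \tag{8}$$

**Progress over a block.** Let $\hat g$ be a unit vector with $g=\|g\|\hat g$. Set $U=3+S+|\langle\hat g,e_m\rangle|+\|e_m\|_M$, so that $\mathbb EU^2\le36$. On $\mathcal A$, (7) gives

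$$\langle g,\Delta_m\rangle-\|\Delta_m\|_M^2\ge\tfrac45h\|g\|^2-\eta U\|g\|-3h^2\|g\|^2-2\eta^2U^2\ge\tfrac h2\|g\|^2-\frac{2hU^2}{m^2}.$$

The last step uses $\eta U\|g\|\le\frac h5\|g\|^2+\frac{5h}4U^2/m^2$. Off $\mathcal A$ we have $\Delta_m=\Delta_0$, and the left side is at least $-2hm^{-3}$.

Let $\mathcal L^+$ be the error at the end of the block. By (3),

$$\mathcal L^+-\mathcal L\le-\tfrac h2\bar V\|g\|^2\mathbf 1_{\mathcal A}+2h\bar VU^2/m^2 .$$

Since $\|\nabla J\|\le\bar V\le\mathcal L$ everywhere, $\log\mathcal L$ is $1$-Lipschitz. The error within the block is thus at most $e^{5h}\mathcal L$, and $\mathcal L^++\mathcal L\in[\mathcal L,3\mathcal L]$. Multiply the last display by $\mathcal L^++\mathcal L$ and take expectations:

$$\mathbb E(\mathcal L^+)^2\le\Big(1+\frac{216h}{m^2}\Big)\mathcal L^2-\frac h4\|\nabla J(\theta)\|^2 . \tag{9}$$

**Summation.** The first $T$ updates meet at most $m^2$ blocks. By (9), the starting points of these blocks satisfy $\mathbb E\mathcal L^2\le e^{216h}\varepsilon^2$, and their expected squared gradients sum to at most $4e^{216h}\varepsilon^2/h$. Each block has $2m$ iterates, so (8) gives $T\mathcal G_T\le Cm\varepsilon^2$. This is the stated rate.

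Finally, apply the supermartingale maximal inequality to (9). The probability that one of these blocks starts with $\mathcal L>2\varepsilon e^{-5h}$ is at most $e^{226h}/4<1/2$. Hence the rule is stable. ∎

## F Proof of Proposition 3.4

Each of the three algorithms moves by $\eta k_i\nabla y_i$, where $k_i\in\{V_i,\sqrt{V_i},\sqrt{V_i}/2\}$ lies in $(0,1/2]$. Both instances below have a scalar parameter.

**Case $\eta\le T^{-1/2}$.** Take one prompt with features $\pm T^{-1/4}/2$, and let $\theta_0=0$. Each step raises the logit by at most $1/T$, so the logit stays in $[0,1]$. Hence $J'(\theta_t)^2\ge\sigma'(1)^2T^{-1/2}$ for all $t<T$.

**Case $\eta>T^{-1/2}$.** Take two prompts, labeled $\pm$, and let $\theta_0=1$. The correct output has feature $0$. The two wrong outputs have features $(\pm\chi+1)/4$ and $(\pm\chi-1)/4$, where $0<\chi<\tanh(1/4)$. Then

$$y_\pm'(\theta)=-\tfrac14\big(\tanh(\theta/4)\pm\chi\big).$$

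Every step has length at most $1/4$ and points toward $0$ when $|\theta|\ge1$. So all iterates lie in $[-2,2]$.

Let $\eta F(\theta)$ be the mean step. Both $F$ and $J'$ are odd in $\theta$ and smooth in $(\theta,\chi)$. At $\chi=0$ we have $|F(\theta)/\theta|\le1/32$ and $J'(\theta)/\theta<0$ on $[-2,2]$, including the limits at $0$. By continuity, we can fix an absolute $\chi>0$ such that $|F(\theta)|\le|\theta|/2$ and $|J'(\theta)|\ge c|\theta|$ on this interval, for all three algorithms.

The derivatives $y_+'$ and $y_-'$ never vanish together, so the second moment of the step is at least $c\eta^2$. Therefore

$$\mathbb E\theta_{t+1}^2\ge(1-\eta)\,\mathbb E\theta_t^2+c\eta^2.$$

By induction, $\mathbb E\theta_t^2\ge c\eta$ for all $t$. Hence $\mathbb EJ'(\theta_t)^2\ge c\eta\ge c/\sqrt T$. ∎
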